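# Tight Regret Bounds for Optimistic Lagrangian Hedging on a Fixed Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic online algorithms are designed to benefit from predictable losses, and the most predictable loss is one that never changes. For a fixed smooth loss, D'Orazio and Huang (2021) bound the regret of optimistic Lagrangian hedging by the path length of its own iterates, which leaves the rate undetermined. We determine the rate for the polynomial potentials with exponent $1<p\le2$, a family that contains optimistic regret-matching and regret-matching+ at $p=2$. With $n$ actions and a long horizon $T$, the worst-case external regret is $\Theta(n^{2/p}T^{2/p-1})$, with absolute constants. On convex losses this order is the same without optimism, and internal regret has the same growth in $T$. In contrast, one nonconvex loss on three actions forces internal regret to grow at the adversarial rate $T^{1/p}$. For $\Phi$ regret with three transformations, even a constant loss vector forces that rate.

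## Introduction

An online algorithm becomes an offline optimizer when it is given the gradients of the same loss in every round. If that loss is smooth, the last gradient is a natural guess for the next one. Optimistic hedge with a tuned stepsize uses this guess to attain regret $O(\log n)$ on the simplex, whatever the horizon (Rakhlin and Sridharan 2013; Syrgkanis et al. 2015).

Lagrangian hedging (Gordon 2007) includes algorithms that need no stepsize, most notably regret-matching (Hart and Mas-Colell 2000). D'Orazio and Huang (2021) added optimism to this class, to its extension to $\Phi$ regret, and to a generalization of regret-matching+ (Tammelin 2014). For a fixed smooth loss they proved a path length bound: the regret is small whenever the iterates move little. The algorithm itself produces those iterates, however, so the bound is consistent with anything from constant regret to the adversarial rate. How far can it be improved?

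In this paper we answer the question for the polynomial potentials with $1<p\le2$. The table gives the worst-case growth in $T$ for the optimistic algorithms. Each entry is the worst case over numbers of actions and sets of transformations that are held fixed as $T$ grows.

| Regret | Linear loss | Smooth convex loss | Smooth loss |
|---|---|---|---|
| External | $O(1)$ | $\Theta(T^{2/p-1})$ | $\Theta(T^{2/p-1})$ |
| Internal | $O(1)$ | $\Theta(T^{2/p-1})$ | $\Theta(T^{1/p})$ |
| General finite $\Phi$ | $\Theta(T^{1/p})$ | $\Theta(T^{1/p})$ | $\Theta(T^{1/p})$ |

For regret-matching, every entry is either constant or $\sqrt T$. Wherever the entry is $T^{1/p}$, the path length bound is attained up to a constant, and a fixed loss is as harmful as an adversary.

For external regret we also find the exact dependence on the number of actions. At long horizons, the worst-case regret of optimistic regret-matching and regret-matching+ lies between $(n-1)/288$ and $102n$.

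## Background

### Online Optimization with a Fixed Loss

Let $\Delta^n$ be the simplex over $n\ge2$ actions, with vertices $\delta_i$. We call $\ell:\mathbb R^n\to\mathbb R$ *smooth* if
$$\|\nabla\ell(x)\|_\infty\le1\ \text{ on }\Delta^n,\qquad \|\nabla\ell(x)-\nabla\ell(y)\|_\infty\le\|x-y\|_1\ \text{ on }\mathbb R^n.$$
In round $t$ the algorithm plays $x_t\in\Delta^n$ and observes $g_t=\nabla\ell(x_t)$. For a finite set $\Phi$ of linear maps from $\Delta^n$ to itself, define
$$s_t(\phi)=\langle g_t,x_t-\phi(x_t)\rangle,\qquad R^T_\Phi=\max_{\phi\in\Phi}\sum_{t=1}^Ts_t(\phi).$$
Regret is thus always measured on the linearized losses.

External regret $R^T_{\rm ext}$ uses the $n$ constant maps to the vertices. For convex $\ell$ it is at least $\sum_t(\ell(x_t)-\min_{\Delta^n}\ell)$. Internal regret $R^T_{\rm int}$ uses the maps $i\to j$ that move the mass of action $i$ to action $j\ne i$, so
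$$s_t(i\to j)=x_t(i)\,(g_t(i)-g_t(j)).$$
The two sets of maps coincide when $n=2$.

### Lagrangian Hedging with Polynomial Potentials

Fix $1<p\le2$, and write $\alpha=p-1$ and $q=p/\alpha$. The potential is $F(z)=\frac1p\|z^+\|_p^p$, whose gradient is $(z^+)^\alpha$ coordinatewise (Cesa-Bianchi and Lugosi 2003; Greenwald, Li, and Marks 2006). Starting from $S_0=s_0=0$, the algorithm keeps the state
$$S_t=S_{t-1}+s_t\quad\text{(plain)},\qquad\text{or}\qquad S_t=(S_{t-1}+s_t)^+\quad\text{(plus)}.$$
In both cases $S_T\ge\sum_{t\le T} s_t$ coordinatewise, so $R_\Phi^T\le\|S_T^+\|_p$.

The prediction is $m_t=\lambda s_{t-1}$ with $\lambda\in\{0,1\}$. The algorithm sets $z_t=S_{t-1}+m_t$ and $w_t=\nabla F(z_t)$, and plays a solution of
$$\sum_{\phi\in\Phi}w_t(\phi)\,(\phi(x_t)-x_t)=0.$$
This gives the Blackwell condition $\langle w_t,s_t\rangle=0$. For external regret, $x_t$ is proportional to $w_t$. For internal regret, it is stationary for the Markov chain with rates $w_t(i\to j)$. We use the uniform distribution when $w_t=0$. In our examples this happens only in round 1, and all later fixed points are unique.

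There are four algorithms in all. The two with $\lambda=1$ are the *optimistic* ones. Multiplying the loss by a positive constant leaves the iterates unchanged, and so does introducing stepsizes.

**Lemma 1.** *For all $y,z$ we have $\|\nabla F(y)-\nabla F(z)\|_q^q\le\|y-z\|_p^p$. Moreover, all four algorithms satisfy*
$$F(S_t)-F(S_{t-1})\le\tfrac1p\|s_t-m_t\|_p^p-\tfrac1q\|\nabla F(S_{t-1})-w_t\|_q^q.\tag{1}$$

*Proof.* The first claim follows from $|(a^+)^\alpha-(b^+)^\alpha|\le|a-b|^\alpha$. Integrating this inequality gives
$$F(y+v)\le F(y)+\langle\nabla F(y),v\rangle+\tfrac1p\|v\|_p^p.$$
The convex function $G=F-\langle w_t,\cdot\rangle$ satisfies the same bound and is minimized at $z_t$. Hence
$$G(S_{t-1}+s_t)\le G(z_t)+\tfrac1p\|s_t-m_t\|_p^p.$$
Applying the bound at $S_{t-1}$ and minimizing over $v$ gives
$$G(z_t)\le G(S_{t-1})-\tfrac1q\|\nabla G(S_{t-1})\|_q^q.$$
Combine these using $\langle w_t,s_t\rangle=0$ and $F(S_t)=F(S_{t-1}+s_t)$. ∎

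Each $\phi$ is nonexpansive in the $1$-norm. For a smooth loss and $t\ge2$ we therefore have
$$\|s_t-s_{t-1}\|_\infty\le4\min\{1,\|x_t-x_{t-1}\|_1\}.\tag{2}$$
Dropping the negative term in (1) recovers the path length bound of D'Orazio and Huang for $\lambda=1$, written here for any $p$ and $\Phi$:
$$R^T_\Phi\le4|\Phi|^{1/p}\Big(1+\sum_{t=2}^T\|x_t-x_{t-1}\|_1^p\Big)^{1/p}=O(T^{1/p}).\tag{3}$$

## External Regret with Smooth Losses

### Removing the Path Length

We first keep the negative term in (1). Once the weights are large, it cancels every large prediction error.

**Theorem 1.** *On every smooth loss, convex or not, both optimistic algorithms for external regret satisfy*
$$R^T_{\rm ext}\le102\,n^{2/p}\,T^{2/p-1}.$$

*Proof.* Define
$$e_t=\|s_t-s_{t-1}\|_p,\qquad d_t=\|w_t-w_{t-1}\|_q,\qquad E_t=F(S_t)+e_t^p/q.$$
For $t\ge2$, Lemma 1 gives $\|\nabla F(S_{t-1})-w_{t-1}\|_q^q\le e_{t-1}^p$. By the triangle inequality,
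$$2^{1-q}d_t^q\le\|\nabla F(S_{t-1})-w_t\|_q^q+e_{t-1}^p.$$
With $\kappa=2^{1-q}/q$, inequality (1) then yields
$$E_t-E_{t-1}\le e_t^p-\kappa d_t^q.\tag{4}$$

Let $B=24n^{2/p}T^{2/p-1}$, and note that $e_t\le4n^{1/p}\le B$. If $\|z_t^+\|_p\le B$, as holds for $t=1$, then $\|S_t^+\|_p\le2B$ and $E_t\le(2B)^p$.

Suppose instead that $\|z_t^+\|_p>B$. We claim that $E_t-E_{t-1}\le B^p/T$. The total weight $W_t=\|w_t\|_1$ is at least $\|w_t\|_q>B^\alpha$. The identity
$$W_t(x_t-x_{t-1})=(w_t-w_{t-1})-(W_t-W_{t-1})x_{t-1}$$
gives $\|x_t-x_{t-1}\|_1\le2n^{1/p}d_t/B^\alpha$. By (2),
$$e_t\le8n^{2/p}d_t/B^\alpha.$$
If $e_t^p\le B^p/T$, the claim follows from (4). Otherwise, since $q\ge p$ and $(q-p)/p=q(2/p-1)$,
$$\kappa d_t^q\ge\frac{\kappa\,e_t^qB^p}{(8n^{2/p})^q}\ge\kappa\,e_t^p\Big(\frac{B}{8n^{2/p}T^{2/p-1}}\Big)^q=\frac2q\Big(\frac32\Big)^qe_t^p\ge e_t^p,$$
and the claim again follows from (4).

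Summing from the last round with $\|z_t^+\|_p\le B$ gives $E_T\le(2B)^p+B^p\le(3B)^p$. Therefore $R^T_{\rm ext}\le(pE_T)^{1/p}\le3\sqrt2\,B$. ∎

### A Matching Lower Bound

Our examples share one mechanism. Some coordinates of the state stay bounded while their weights switch on and off. Each cycle adds regret to another coordinate, which grows steadily. We choose the loss so that the switching coordinates have increments of constant size, which makes the trajectory explicit.

**Lemma 2.** *Fix any of the four algorithms, a coordinate $\phi$, a number $\varepsilon>0$ and an integer $k\ge1$. Call a round $t\ge2$ idle if $z_t(\phi)\le0$, and active otherwise. Suppose that $s_1(\phi)=-k\varepsilon$, and that $s_t(\phi)$ equals $\varepsilon$ in idle rounds and $-\varepsilon$ in active rounds.*

*Then round 2 is idle, the first active round occurs by round $k+3$, and active and idle rounds alternate from then on. In every active round, $z_t(\phi)\in\{\varepsilon,2\varepsilon\}$.*

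*Proof.* Take $\varepsilon=1$. In every case $z_2(\phi)\le0$. The plus state is $0$ after round 1 and then alternates between $1$ and $0$. The corresponding next values of $z(\phi)$ are $1+\lambda$ and $-\lambda$.

The plain state climbs from $-k$ to $1-\lambda$ during $k+1-\lambda$ idle rounds, after which $z(\phi)=1$. An active round lowers the state to $-\lambda$. The next round is then idle and restores it. ∎

Since $z_t$ depends only on earlier rounds, we may verify the hypothesis of Lemma 2 one round at a time.

**Theorem 2.** *For every $n\ge2$ and $T\ge(3n)^{q^2}$ there is a smooth convex loss, depending on one coordinate only, on which all four algorithms for external regret satisfy*
$$\ell(x_t)-\min_{\Delta^n}\ell\ge\frac{(n-1)^{2/p}\,T^{2/p-2}}{288}\qquad\text{for every }t\le T.$$
*In particular, $R^T_{\rm ext}\ge(n-1)^{2/p}\,T^{2/p-1}/288$.*

*Proof.* Let $N=n-1$, and set
$$k=\Big\lceil\frac{2(3N)^{1/\alpha}}N\Big\rceil,\qquad r_1=kN,\qquad\varepsilon=\frac{N^{1/p}\,T^{-1/q}}{12},\qquad\beta=kn\varepsilon.$$
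Then $2(3N)^{1/\alpha}\le r_1\le3(3N)^{1/\alpha}$, so $r_1N^{1/p}\le(3n)^q\le T^{1/q}$. It follows that
$$r_1^p\le T,\qquad \varepsilon\le1/72,\qquad 2\varepsilon\le\beta\le1/6.$$

Write $\xi=1-x(1)$ and let $\ell(x)=f(\xi)$, where
$$f'(\xi)=\begin{cases}-\varepsilon&\xi\le0,\\ \varepsilon/(1-\xi)&4\varepsilon\le\xi\le1/4,\\ \beta&\xi\ge1/2,\end{cases}$$
with linear interpolation on the two remaining intervals. The function $f'$ is nondecreasing, $1$-Lipschitz and bounded by $1$. Thus $\ell$ is smooth and convex.

The regret increments are
$$s(1)=\xi f'(\xi),\qquad s(i)=-(1-\xi)f'(\xi)\quad(i\ge2),$$
so actions $2,\dots,n$ always have equal states. Round 1 has $\xi=N/n\ge1/2$, which gives $s_1(1)=r_1\varepsilon$ and $s_1(i)=-k\varepsilon$.

Write the current state of action 1 as $r\varepsilon$. We show by induction that, up to round $T$, the hypothesis of Lemma 2 holds for $i\ge2$, the increments of $r$ are nonnegative, and $r^p$ increases only in active rounds, by at most $8N$ each time.

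In an idle round $\xi=0$, so $s(1)=0$ and $s(i)=\varepsilon$.

An active round follows an idle one. Hence $z(1)=r\varepsilon$ and $z(i)=a\varepsilon$ with $a\in\{1,2\}$, and
$$\frac{\xi}{1-\xi}=\frac{Na^\alpha}{r^\alpha}\le\frac{N2^\alpha}{r_1^\alpha}\le\frac13.$$
Thus $\xi\le1/4$. There are at most $T/2$ active rounds, so $r^p\le r_1^p+4NT\le5NT$. Since $q\ge2$,
$$\xi\ge\tfrac34N(5NT)^{-1/q}\ge\tfrac13N^{1/p}T^{-1/q}=4\varepsilon.$$
Therefore $f'(\xi)=\varepsilon/(1-\xi)$, and $s(i)=-\varepsilon$ exactly. The number $r$ increases by $Na^\alpha r^{-\alpha}\le1/3$. So $r^p$ increases by at most $p(2r)^\alpha Na^\alpha r^{-\alpha}\le8N$, which completes the induction.

Every iterate has $\xi=0$ or $\xi\ge4\varepsilon$, and hence $|f'(\xi)|\ge\varepsilon$. The function $f'$ is $1$-Lipschitz and vanishes at a point of $(0,4\varepsilon)$. Every iterate therefore has suboptimality at least $\varepsilon^2/2$, which is the stated bound. ∎

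## Generalization to Internal and $\Phi$ Regret

Theorem 1 uses the fact that the iterate is stable when the total weight is large. A stationary distribution need not have this property, because it can be governed by the smallest rates of the chain. We now determine when this affects the regret.

### Internal Regret with Convex Losses

For convex losses, stability of the iterates is unnecessary.

**Theorem 3.** *Let $\Phi$ be the external or the internal set, and put $\nu=1$ or $\nu=n$, respectively. On every smooth convex loss, all four algorithms satisfy*
$$R^T_\Phi\le16\nu\,(36|\Phi|)^{2/p}\,T^{2/p-1}.$$
*If the loss is also linear, then $R^T_\Phi\le(72\nu|\Phi|)^{1/\alpha}$.*

The proof is in the appendix. Theorem 2 with $n=2$ shows that the exponent of $T$ is optimal for internal regret. For external regret, Theorems 2 and 3 show that optimism changes the long-horizon worst case over convex losses by at most an absolute constant.

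### Internal Regret without Convexity

The derivation of (3) does not use convexity. At this level of generality, (3) is tight for internal regret.

**Theorem 4.** *For every $1<p\le2$ there are a smooth loss on three actions and a constant $c>0$ such that all four algorithms for internal regret satisfy $R^T_{\rm int}\ge c\,T^{1/p}$ for all $T$.*

*Proof.* For $a\in\{1,2\}$, let $\Gamma_a\subset\Delta^3$ be the arc of points proportional to
$$(A_a(\tau),\,1,\,\tau),\qquad A_a(\tau)=\frac{1+(1+\tau^{1/\alpha})^\alpha}{a^\alpha},\qquad0\le\tau\le1.$$
Since $\alpha\le1$, the function $A_a$ is $C^1$ with $0\le A_a'\le1$. The coordinate $x(3)=\tau/(A_a+1+\tau)$ has positive derivative in $\tau$, because $A_a+1-\tau A_a'>0$. Along the arc, $1/x(1)$ is therefore a $C^1$ function of $x(3)$. Extending and integrating it gives a $C^2$ function $f_a:\mathbb R\to\mathbb R$ with
$$f_a'(x(3))=1/x(1)\quad\text{on }\Gamma_a.$$

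The two arcs, the uniform point and $\delta_1$ are pairwise disjoint. Indeed, $A_1(\tau)>A_2(\tau)$ for all $\tau$, both $A_a(1)$ exceed $1$, and $x(2)>0$ on both arcs. Using cutoff functions, choose a compactly supported $C^2$ function with
$$\ell(x)=\begin{cases}3x(2)+6x(3)&\text{near the uniform point},\\ -x(3)&\text{near }\delta_1,\\ f_a(x(3))&\text{near }\Gamma_a.\end{cases}$$
A positive multiple of $\ell$ is smooth in our normalization and has the same iterates, so it suffices to analyze $\ell$.

In round 1 the gradient is $(0,3,6)$. Hence
$$s_1(2\to1)=1,\qquad s_1(3\to2)=1,\qquad s_1(3\to1)=2,$$
and the reverse maps receive the negatives of these values. We maintain the following properties, starting from $r=1$:

- $S(2\to1)=1$, $S(3\to2)=r$ and $S(3\to1)=r+1$, and these coordinates have nonnegative increments.
- The coordinates $1\to2$ and $2\to3$ have nonpositive increments, and hence zero weight.
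- The coordinate $1\to3$ satisfies the hypothesis of Lemma 2 with $\varepsilon=1$ and $k=2$.

In an idle round, action 1 is absorbing and both other actions lead to it. So $x=\delta_1$ and $g=(0,0,-1)$. The only nonzero increment is $s(1\to3)=1$.

An active round follows an idle one. Its positive rates are therefore
$$w(1\to3)=a^\alpha,\quad w(2\to1)=1,\quad w(3\to2)=r^\alpha,\quad w(3\to1)=(r+1)^\alpha,$$
with $a\in\{1,2\}$. The stationary distribution is proportional to
$$\Big(\frac{r^\alpha+(r+1)^\alpha}{a^\alpha},\ r^\alpha,\ 1\Big).$$
This is the point of $\Gamma_a$ with $\tau=r^{-\alpha}$, so $g=(0,0,1/x(1))$. Consequently $s(1\to3)=-1$, $s(2\to3)<0$, $s(1\to2)=s(2\to1)=0$, and
$$s(3\to1)=s(3\to2)=\frac{x(3)}{x(1)}\ge\frac1{2(r+1)^\alpha}.$$
All three properties are preserved.

Each active round increases $(r+1)^p$ by at least $1/2$, and Lemma 2 gives at least $(T-4)/2$ active rounds. The cumulative regret for $3\to1$ is $r+1$, which is therefore at least $(T/4)^{1/p}$. ∎

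For optimistic regret-matching+, a cubic polynomial is enough. Take
$$\ell(x)=x(3)\big(136-9\Lambda(x)^2\big),\qquad\Lambda(x)=4x(1)-2x(2)-x(3).$$
The first gradient is $(-8,4,137)$. It leaves $S(2\to1)=4$, $S(3\to2)=r$ and $S(3\to1)=r+4$, with $r=133/3$. The iterates then alternate between $\delta_1$ and $(2r+4,\,4r,\,16)/(6r+20)$.

At the first point the gradient is $(0,0,-8)$, so the next round has $w(1\to3)=16$. At the second point $\Lambda=0$ and the gradient is $(0,0,136)$. This resets $S(1\to3)$ to zero and adds $2176/(6r+20)$ to $r$. Hence the internal regret is $\Theta(\sqrt T)$.

### $\Phi$ Regret with a Constant Loss Vector

Against a constant loss vector in $[-1,1]^n$, playing a best action from round 2 onward gives regret at most $2$ for every $\Phi$. Optimistic Lagrangian hedging can instead suffer its adversarial rate.

**Theorem 5.** *For every $1<p\le2$ there are a finite action set, a set $\Phi$ of three maps from actions to actions, a linear loss and a constant $c>0$ such that both optimistic algorithms satisfy $R^T_\Phi\ge c\,T^{1/p}$ for all $T$. For $p=2$, twelve actions suffice.*

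The proof is in the appendix. The loss vectors in this example have zero variation. For general $\Phi$, the errors $s_t-s_{t-1}$ in the optimistic regret bound therefore cannot be replaced by the errors $g_t-g_{t-1}$, even at the price of an additive $o(T^{1/p})$ term.

## Related Work

The closest results concern regret-matching+ as an optimizer. Anagnostides et al. (2025) proved its convergence to stationary points and related the rate to its regret. Dewasurendra and Jayawardhana (2026) then proved that its external regret on a smooth objective over one simplex is bounded independently of the horizon. Bounded regret for $p=2$ in the non-optimistic, external, plus case is thus already known. Kwon (2026) gives a general treatment of the polynomial algorithms and sharpens the adversarial bounds for the plus variant. To our knowledge, the sharp rate in $n$ and $T$, the bound for internal regret, and the three lower bounds are new.

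For external regret and $p=2$, the optimistic algorithms are the predictive methods of Farina, Kroer, and Sandholm (2021). Farina et al. (2023) showed that the plus variants can be unstable, and stabilized them by keeping the state away from the origin. Zhang, Anagnostides, and Sandholm (2025) treat the norm of the state as an inverse stepsize, and modify the algorithm so that this norm never decreases. Nguyen et al. (2026) analyze a corrected squared norm for a variant with halved predictions. Theorem 1 builds on these ideas and on the negative terms of Rakhlin and Sridharan (2013), but applies to the unmodified algorithms. Hait et al. (2025) use an alternating loss sequence to lower bound the alternating regret of predictive regret-matching+. In our examples the loss is fixed and the algorithm generates the alternation.

The last step of Theorem 3 is a standard self-bounding argument (Srebro, Sridharan, and Tewari 2010). The additional step handles minimizers on the boundary, where the regret increments need not vanish. Finally, Chen and Peng (2020) show that the fixed points arising from exponential weights are stable, because the weights change by small multiplicative factors. Theorems 4 and 5 exploit the failure of this property for polynomial weights.

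## Conclusion

We have determined how far the path length bound for optimistic Lagrangian hedging can be improved when $1<p\le2$. It can be replaced by the sharp rate $T^{2/p-1}$ for external regret on every smooth loss, and for internal regret on every smooth convex loss. It is tight for internal regret without convexity, and for general $\Phi$ even when the loss is linear.

Our results do not cover $p>2$ or the exponential potential, and they do not settle the case where $\Phi$ is the full set of swap maps. We also leave open the sharp dependence on $n$ for internal regret, and for external regret at horizons below the threshold of Theorem 2.

## Appendix

### Proof of Theorem 3

Let $x^*$ minimize $\ell$ on $\Delta^n$ and let $g^*=\nabla\ell(x^*)$, so that $\langle g^*,x^*\rangle=\min_ig^*(i)$. Define
$$h_t=\ell(x_t)-\ell(x^*),\qquad c_t=\langle g^*,x_t-x^*\rangle\in[0,2],\qquad\theta_t=\|g_t-g^*\|_\infty.$$
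A convex function on $\mathbb R^n$ whose gradient is $1$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$ satisfies
$$\ell(x)\ge\ell(y)+\langle\nabla\ell(y),x-y\rangle+\tfrac12\|\nabla\ell(x)-\nabla\ell(y)\|_\infty^2$$
(Nesterov 2018, Theorem 2.1.5). Hence $h_t\ge c_t+\theta_t^2/2$. Setting $\varepsilon_t=c_t+2\theta_t$ and $\varepsilon_0=0$, we obtain
$$\varepsilon_t^2\le4c_t+8\theta_t^2\le16h_t.\tag{5}$$

We claim that each $\phi$ has a number $\gamma\ge0$, independent of $t$, such that
$$|s_t(\phi)|\le\gamma+\varepsilon_t,\qquad s_t(\phi)\le(\varepsilon_t-\gamma)^+.\tag{6}$$
There are three cases.

- For the constant map to $\delta_j$, take $\gamma=g^*(j)-\min_i g^*(i)$. Then $s_t(\phi)$ is within $2\theta_t$ of $c_t-\gamma$.
- For $i\to j$ with $g^*(j)\ge g^*(i)$, take $\gamma=g^*(j)-g^*(i)$. Then $s_t(\phi)$ is $x_t(i)$ times a number within $2\theta_t$ of $-\gamma$.
- For $i\to j$ with $g^*(j)<g^*(i)$, take $\gamma=0$ and use $0\le x_t(i)(g^*(i)-g^*(j))\le c_t$.

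Convexity of $F$ and the Blackwell condition give
$$F(S_t)-F(S_{t-1})\le\langle\nabla F(S_t)-w_t,\,s_t\rangle.\tag{7}$$
Fix a coordinate $\phi$ and suppress it from the notation. Put $v_t=(S_t^+)^\alpha$ and $\mu_t=\max\{\varepsilon_t,\varepsilon_{t-1}\}$. The coordinate contributes $(v_t-w_t)s_t$ to the right side of (7).

If $\mu_t>\gamma$, then $|s_t|$ and $|s_{t-1}|$ are at most $2\mu_t$. The contribution is at most
$$|s_t-\lambda s_{t-1}|^\alpha|s_t|\le8\mu_t^p.$$

If $\mu_t\le\gamma$, then $-2\gamma\le s_t\le0$ and $s_{t-1}\le0$. Both $w_t$ and $v_t$ are then at most $v_{t-1}$, so the contribution is at most $2\gamma(v_{t-1}-v_t)$.

Since $v_0=0$ and $v_T\ge0$, the total decrease of $v$ is at most its total increase. By (6), an increase in round $t$ requires $\varepsilon_t>\gamma$ and has size at most $\varepsilon_t^\alpha$. Therefore
$$\gamma\sum_{t=1}^T(v_{t-1}-v_t)^+\le\gamma\sum_{t=1}^T(v_t-v_{t-1})^+\le\sum_{t=1}^T\varepsilon_t^p.$$
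As $\sum_t\mu_t^p\le2\sum_t\varepsilon_t^p$, each coordinate contributes at most $18\sum_t\varepsilon_t^p$ in total. With $\rho=\|S_T^+\|_p$, summing (7) gives
$$\rho^p\le36|\Phi|\sum_{t=1}^T\varepsilon_t^p.\tag{8}$$

Convexity of $\ell$ gives $\sum_th_t\le R^T_{\rm ext}\le\nu\rho$. In the internal case, this uses that the external regret to $j$ is the sum over $i\ne j$ of the regrets for $i\to j$. By (5), (8) and Hölder's inequality,
$$\rho^p\le36|\Phi|\,T^{1-p/2}(16\nu\rho)^{p/2}.$$
Solving for $\rho$ proves the first bound.

For a linear loss, $\theta_t=0$ and $\varepsilon_t=h_t\le2$. Then $\sum_t\varepsilon_t^p\le2\nu\rho$, and (8) proves the second bound. ∎

### Proof of Theorem 5

Let $K=\lceil2/\alpha\rceil+1$. The actions are the pairs $(a,j)$ with $a\in\{+1,-1\}$ and $j\in\{-1,0,\dots,K\}\cup\{*\}$. Thus $n=2(K+3)$, which is $12$ when $p=2$. The loss vector is
$$g(a,j)=j\quad(j\ne*),\qquad g(a,*)=36nK-an/4.$$
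Normalizing $g$ affects only the constant $c$. The three transformations are $\phi_0$ and $\phi_b$ for $b=\pm1$:
$$\phi_0(a,j)=(a,0),\qquad\phi_b(a,j)=\begin{cases}(b,\,j+ab)&j\in\{0,\dots,K-1\},\\(b,\,j)&\text{otherwise.}\end{cases}$$
Write $r_t=S_t(\phi_0)$. At the uniform distribution, the changes $ab$ cancel over $a$, and only the two starred actions contribute to $s_1(\phi_b)$. This gives
$$s_1(\phi_b)=b/2,\qquad r_1\ge72K.$$

Suppose that in round $t$ exactly $\phi_0$ and $\phi_b$ have positive weight, and let $\sigma_t$ be the share of the weight on $\phi_b$. The corresponding chain reaches $(b,0)$ from every action, so its stationary distribution is unique. It is supported on $(b,0),\dots,(b,K)$, with $\Pr(j\ge i)=\sigma_t^i$ for $0\le i\le K$. Hence
$$s_t(\phi_b)=-(1-\sigma_t^K),\qquad s_t(\phi_{-b})=1-\sigma_t^K,\qquad s_t(\phi_0)=\sum_{i=1}^K\sigma_t^i.\tag{9}$$

Let $b_t=(-1)^t$. We prove by induction that, for all $t\ge2$,
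$$\tfrac12\le z_t(\phi_{b_t})\le3,\qquad z_t(\phi_{-b_t})\le0.\tag{10}$$

Assume (10) in rounds $2\le u<t$. In these rounds (9) applies successively, so the increments of $r$ are positive and $r_{u-1}\le z_u(\phi_0)\le2r_{u-1}$. It follows that
$$\frac1{5r_{u-1}^\alpha}\le\sigma_u\le\Big(\frac3{r_{u-1}}\Big)^\alpha,\qquad\sigma_u\le r_u-r_{u-1}\le K\le r_{u-1}.\tag{11}$$
Since $\alpha(K-1)\ge2$,
$$\sigma_u^K\le\frac{9(r_u-r_{u-1})}{r_{u-1}^2}\le18\Big(\frac1{r_{u-1}}-\frac1{r_u}\Big).$$
Thus $\sum_{2\le u<t}\sigma_u^K\le18/r_1\le1/4$.

Compare the coordinates $\phi_{\pm1}$ with an ideal sequence that has the same first round, and in which the first two increments in (9) are exactly $-1$ and $1$. The ideal values of $(z_t(\phi_{b_t}),z_t(\phi_{-b_t}))$ are as follows.

| | $t=2$ | $t\ge3$ |
|---|---|---|
| Plain | $(1,-1)$ | $(3/2,-3/2)$ |
| Plus | $(1,-1/2)$ | $(2,-1)$ |

Taking positive parts is $1$-Lipschitz. Each actual state therefore differs from its ideal value by at most $1/4$, and so does each prediction. The actual values of $z_t$ are within $1/2$ of those in the table, which proves (10).

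Finally, (11) gives $r_t^p-r_{t-1}^p\ge p\,r_{t-1}^\alpha\sigma_t\ge1/5$ for every $t\ge2$. All increments of $r$ are positive, so $r_T$ is the cumulative regret for $\phi_0$ in both variants. Hence $R^T_\Phi\ge r_T\ge(T/5)^{1/p}$. ∎
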